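\documentclass[aps,amsmath,amssymb]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mean}[1]{\left\langle#1\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Optimality of Dining Clubs among Collision-Avoidance Networks in the Kolkata Paise Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Kolkata Paise Restaurant Problem with any number of dining clubs, which may overlap. A network records which pairs of the $N$ agents have agreed to avoid each other. The $N$ restaurants are equally ranked, and the joint choice is uniformly random subject to the agreements. In this model we prove that ordinary dining clubs are optimal. For every $N$ and every number of agreements, the mean meal size is maximized by a single club, with any leftover agreements given to one partial member. We also bound the mean meal size in terms of the number of agreements held by each agent, with equality exactly for disjoint clubs. We then show that as $N\to\infty$ the mean meal size of every network is determined by a hard-core lattice gas. This gives an asymptotic lower bound that depends only on the density of agreements and is attained by Tur\'an graphs at the densities $1-1/\ell$. The upper bounds are sharp counterparts of Dong's ``shameful'' inequality for chromatic polynomials, and the lower bound improves that inequality asymptotically at every positive density. Finally, no agent gains by breaking an agreement, and when agreements are free the club of all agents is the only pairwise stable network.
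\end{abstract}

\maketitle

\section{Introduction}

In the Kolkata Paise Restaurant Problem (KPRP) \cite{CCCM09}, each of $N$ agents picks one of $N$ restaurants, and every occupied restaurant serves one of its visitors at random. With equally ranked restaurants and independent uniform choices, the fraction of agents who eat tends to $1-1/e$. Much of the literature, surveyed in \cite{CCGM17}, asks how this fraction can be raised without a central planner. Stochastic crowd-avoiding strategies, for example, reach about $0.8$ \cite{GCMC10}.

Harlalka, Belmonte and Griffin \cite{HBG23} proposed the dining club, whose members agree to visit different restaurants. They found that a club holding a proportion $\beta$ of a large population gives a mean meal size of $1-(1-\beta)e^{\beta-1}$, and that joining is evolutionarily stable. They asked for a theory of several clubs and of very many clubs. Two disjoint clubs are analysed in \cite{HG25}. These papers take the club as given, which leaves a basic question open. Is a club a good use of a limited amount of coordination, or would the same number of agreements feed more agents if they were arranged differently?

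Once clubs may overlap, this is a question about random graph colourings. The expected number of meals is the \emph{mean colour number} of Bartels and Welsh \cite{BW95}. Their ``shameful conjecture'', proved by Dong \cite{D00}, says in our language that no network does worse than independent choice. Dong also obtained bounds by comparing a graph with chordal supergraphs and with special subgraphs \cite{D03,D05}. Related inequalities for a number of colours that is large compared with the maximum degree are given in \cite{F15,ZKW26}, and log-concavity in the number of colours is treated in \cite{ZD26}. A difficulty throughout is that the mean colour number is not monotone: an extra agreement can \emph{reduce} the expected number of meals \cite{M98,ZY24}.

In this paper we allow an arbitrary network of agreements. Restaurants are equally ranked, and the joint choice is uniform among those that respect the agreements. Let $m$ be the number of agreements, $\delta=2m/N^2$ their density, and $\mean{S}$ the mean meal size. We prove the following.
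\begin{enumerate}
\item No agent gains by visiting the restaurant of someone she has agreed to avoid, and every new agreement strictly benefits both parties. If agreements are free, the club of all agents is therefore the only pairwise stable network (\cref{thm:Stable}).
\item For every $N$ and $m$, a single club with at most one partial member maximizes $\mean{S}$. We determine all maximizers (\cref{thm:Total}). Thus the curve found in \cite{HBG23}, with $\beta=\sqrt\delta$, is the limiting optimum over all networks.
\item If agent $v$ holds $d_v$ agreements, then
\[
\mean{S}\le 1-\prod_v\left(1-\frac{d_v+1}{N}\right)^{1/(d_v+1)},
\]
with equality exactly when the network consists of disjoint clubs (\cref{thm:Degree}).
\item As $N\to\infty$, uniformly over networks, $\mean{S}=1-1/Z+o(1)$. Here $Z$ is the partition function of the hard-core gas on the network in which every site is occupied with probability $1/(N+1)$ (\cref{thm:Limit}).
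\item Every network has $\mean{S}\ge(1-e^{-\xi})/\xi-o(1)$, where $\xi\in(0,1]$ solves $(1-\xi)e^\xi=\delta$. For each positive integer $\ell$, balanced complete $\ell$-partite networks attain this bound at $\delta=1-1/\ell$ (\cref{thm:Worst}).
\end{enumerate}

The closest extremal results concern the \emph{number} of colourings. Linial \cite{L86} showed that the graphs in item 2 minimize it for a given number of edges. Csikv\'ari showed that unions of cliques minimize it among regular graphs (see \cite{Z17}), and Lee and Seo \cite{LS26} proved degree-sequence bounds for related partition functions. Tur\'an graphs arise in the corresponding maximization problem \cite{LPS10}. The mean meal size is governed by a \emph{ratio} of two colouring numbers, which those results do not control. In the other direction, the bounds of Linial and Csikv\'ari follow from ours.

We set up the model in \cref{sec:Math} and consider individual incentives in \cref{sec:Cheating}. The best networks are found for a total budget of agreements in \cref{sec:Total} and for individual budgets in \cref{sec:Degree}. Large populations and the worst networks are the subject of \cref{sec:Large}, and \cref{sec:Conclusions} lists what remains open.

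\section{Mathematical Analysis}\label{sec:Math}

Let $G$ be a simple graph on a set $V$ of $N$ agents. Its $m$ edges are \emph{agreements}, and adjacent agents are \emph{contacts}. Agent $v$ has $d_v$ contacts, and $\Gamma_v$ is the set consisting of $v$ and her contacts. A club is a clique, so every network is a system of overlapping clubs. We count a free agent as a club of size one.

The proofs need a variable number $q$ of restaurants. Meal sizes always refer to $q=N$. A \emph{seating} is a map $c:V\to\{1,\dots,q\}$ that gives contacts different restaurants. The number of seatings is the chromatic polynomial $P(G,q)$. We assume that the seating is uniformly random. This law is stationary when randomly selected agents redraw their restaurant from those not booked by a contact. For disjoint clubs it is exactly the model of \cite{HBG23,HG25}. An agreement does nothing except forbid a collision, and all optimality statements below are made within this model.

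The probability that a given restaurant is empty is
\begin{equation}
w_q(G)=\frac{P(G,q-1)}{P(G,q)}.
\end{equation}
Let $S_v\in\{0,1\}$ be the meal size of agent $v$, and let $S$ be that of a random agent. Each occupied restaurant serves one meal, so, as in \cite{BW95},
\begin{equation}
\mean{S}=1-w_N(G).
\end{equation}
Disjoint clubs of sizes $g_1,g_2,\dots$ choose independently of each other, giving
\begin{equation}
w_q(G)=\prod_i\left(1-\frac{g_i}{q}\right).
\label{eqn:Clubs}
\end{equation}

We will need one crude estimate for very dense networks. Take $q=N$ and let $W$ be the number of empty restaurants. Since $W$ agents go hungry, at least $W$ pairs of agents share a restaurant. Fix two agents $u,v$ who are not contacts. Given a seating with $c(u)=c(v)$ and an empty restaurant, move $u$ to that restaurant. This operation is injective, so $\mean{W\,\ind{c(u)=c(v)}}\le1$. Summing over the pairs gives $\mean{W^2}\le\binom N2-m$, and hence
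\begin{equation}
w_N(G)=\frac{\mean{W}}{N}\le\sqrt{\frac{1-\delta}{2}}.
\label{eqn:Crude}
\end{equation}

\section{Cheating and the Formation of Agreements}\label{sec:Cheating}

Take $q=N$ and fix the restaurants of all agents except $v$. Suppose that $A$ restaurants are not booked by her contacts. The remaining $N-A$ restaurants hold at least $N-A$ of the other $N-1$ agents, so the $A$ available ones hold at most $A-1$. Since $v$ is uniform on the available restaurants, her expected number of companions is at most $(A-1)/A$. By Jensen's inequality she eats with probability at least
\begin{equation}
\frac{1}{1+(A-1)/A}>\frac12 .
\label{eqn:Half}
\end{equation}
Let $I_j$ be the set of agents at restaurant $j$. The same count gives
\begin{equation}
\mean{|I_1|^2}=\frac1N\sum_v\mean{|I_{c(v)}|}<2 .
\label{eqn:Second}
\end{equation}

Suppose that $v$ is told her own restaurant and those of her contacts, and may then cheat by going elsewhere. Given her contacts' restaurants, $c(v)$ is independent of the rest of the seating, whose law is invariant under permutations of the available restaurants. All available restaurants therefore offer her the same chance of eating, which exceeds $1/2$ by \cref{eqn:Half}. A contact's restaurant offers at most $1/2$.

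Now let $u$ and $v$ make a new agreement. This conditions the seating on $c(u)\ne c(v)$. The excluded event has positive probability, and on it $v$ eats with probability at most $1/2$. Since $\mean{S_v}>1/2$, excluding it strictly increases $\mean{S_v}$. The same is true for $u$.

A network is \emph{pairwise stable} \cite{JW96} if no agent gains by cancelling one of her agreements, and no missing agreement would benefit one of its parties without harming the other. We have shown the following.

\begin{theorem}\label{thm:Stable}
In every network, an agent who knows her own and her contacts' restaurants gains nothing by moving unilaterally, and strictly loses by moving to a contact's restaurant. Every new agreement strictly increases the expected meal size of both parties. If payoffs are expected meal sizes, the complete network is the only pairwise stable network.
\end{theorem}

\section{The Best Use of a Fixed Number of Agreements}\label{sec:Total}

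Suppose that only $m$ agreements can be maintained. Write
\[
m=\binom g2+r,\qquad 0\le r<g .
\]
Call $G$ a \emph{single-club network} if it contains a club of size $g$ and, when $r\ge2$, the other $r$ agreements all join one outsider to members of that club. When $r=1$ the extra agreement may be anywhere. Every such network has
\begin{equation}
P(G,t)=t(t-1)\cdots(t-g+1)\,(t-r)\,t^{N-g-1}.
\label{eqn:SingleClub}
\end{equation}

Fix $q\ge2$ and assume $m<\binom q2$, which is the same as $g<q$. A graph that needs $q$ or more colours has at least $\binom q2$ edges, so $P(G,q-1)>0$. For $0\le j\le q-2$ define
\[
\psi(j)=\log\frac{q-j}{q-j-1}-\log\frac{q}{q-1}.
\]
This function is increasing and strictly convex, and $\psi(0)=0$. Put
\[
\Psi(m)=\sum_{j=0}^{g-1}\psi(j)+\psi(r),\qquad R(N,m)=\left(\frac q{q-1}\right)^Ne^{\Psi(m)}.
\]
By \cref{eqn:SingleClub}, a single-club network has $w_q=1/R(N,m)$. We will show that every network satisfies
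\begin{equation}
P(G,q)\le R(N,m)\,P(G,q-1).
\label{eqn:Goal}
\end{equation}

First observe that for $0\le d\le g-1$,
\begin{equation}
\Psi(m-d)+\psi(d)\le\Psi(m),\quad\text{with equality only if } d\in\{0,r,g-1\}.
\label{eqn:Psi}
\end{equation}
Indeed, if $d\le r$, the inequality reads $\psi(r-d)+\psi(d)\le\psi(0)+\psi(r)$. If $d>r$, then $m-d=\binom{g-1}2+(g-1+r-d)$, and it reads $\psi(g-1+r-d)+\psi(d)\le\psi(r)+\psi(g-1)$. Both inequalities and their equality cases follow from strict convexity. In particular, $R$ is strictly increasing in each argument.

Next we use a vertex-deletion identity, of a kind familiar from work on real chromatic roots \cite{O78,W97}. Let $v$ have contacts $u_1,\dots,u_d$. A seating of $G-v$ in $t$ restaurants extends to $v$ in $t-d+k$ ways, where $k$ is the number of indices $j$ for which $c(u_j)=c(u_i)$ for some $i<j$. Taking the largest such $i$ shows that
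\[
k=\sum_{i<j}\ind{c(u_i)=c(u_j),\text{ and }c(u_l)\ne c(u_j)\text{ for all }i<l<j}.
\]
Only non-adjacent pairs $u_i,u_j$ contribute. For such a pair, form a simple graph $G_{ij}$ from $G-v$ by identifying $u_i$ with $u_j$ and joining the new vertex to every $u_l$ with $i<l<j$. Summing over the seatings of $G-v$ gives
\begin{equation}
P(G,t)=(t-d)P(G-v,t)+\sum_{\substack{i<j\\ u_i,u_j\text{ non-adjacent}}}P(G_{ij},t).
\label{eqn:Delete}
\end{equation}
Each $G_{ij}$ has $N-2$ vertices and at most $(m-d)+(d-2)<m$ edges.

We now prove \cref{eqn:Goal} by induction on $N$. The cases $N\le1$ are immediate. Choose $v$ of minimum degree $d$. There are at least $d+1$ agents, each of degree at least $d$, so $\binom{d+1}2\le m$ and $d\le g-1\le q-2$. The induction hypothesis and \cref{eqn:Psi} give
\begin{align*}
(q-d)P(G-v,q)&\le\frac{q-d}{q-1-d}\,R(N-1,m-d)\,(q-1-d)P(G-v,q-1)\\
&\le R(N,m)\,(q-1-d)P(G-v,q-1).
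\end{align*}
The induction hypothesis and the monotonicity of $R$ give
\[
P(G_{ij},q)<R(N,m)\,P(G_{ij},q-1).
\]
Adding these inequalities and using \cref{eqn:Delete} at $t=q$ and $t=q-1$ proves \cref{eqn:Goal}.

Suppose that equality holds. Then no $G_{ij}$ occurs, so $\Gamma_v$ is a club. Moreover $d\in\{0,r,g-1\}$, and equality holds for $G-v$, which by induction is a single-club network. There are three cases.
\begin{enumerate}
\item If $d=0$, then $G$ is also a single-club network.
\item If $d=r>0$, then $G-v$ consists of a club of size $g$ and free agents. When $r\ge2$, the contacts of $v$ are pairwise adjacent and so belong to that club.
\item If $d=g-1>r$, then $\Gamma_v$ is a club of size $g$. An agent outside it would have degree at most $r<d$, which is impossible. So $G$ is this club.
\end{enumerate}
In each case $G$ is a single-club network. We have proved the following.

\begin{theorem}\label{thm:Total}
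Let $G$ have $N\ge1$ agents and $m=\binom g2+r$ agreements, where $0\le r<g$. For every integer $q>g$,
\[
w_q(G)\ge\left(1-\frac gq\right)\left(1-\frac1{q-r}\right)\left(1-\frac1q\right)^{N-g-1},
\]
with equality if and only if $G$ is a single-club network. In particular, for every $N$ and $m$, the networks that maximize $\mean{S}$ are exactly the single-club networks.
\end{theorem}

The last sentence is the case $q=N$, together with the trivial case $g=N$ in which $G$ is complete. Since $g=N\sqrt\delta+O(1)$, the maximum is $U_+(\delta)+O(1/N)$, where
\begin{equation}
U_+(\delta)=1-\bigl(1-\sqrt\delta\bigr)e^{\sqrt\delta-1}.
\end{equation}
For example, a large population cannot reach $\mean{S}=0.8$ unless more than $54\%$ of all pairs hold an agreement.

Coordination has increasing returns, because $U_+'(\delta)=e^{\sqrt\delta-1}/2$ is increasing. Suppose that maintaining the network costs $\gamma\delta$ meals per agent. Since $U_+(1)-U_+(0)=1/e$, the best density in the limit is $1$ when $\gamma<1/e$ and $0$ when $\gamma>1/e$.

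\section{Individual Budgets and Multiple Dining Clubs}\label{sec:Degree}

A single club places the whole burden of coordination on its members. We now bound $\mean{S}$ in terms of the individual numbers $d_v$. The induction above does not apply, because identifying vertices increases degrees. Instead we close one restaurant gradually and show that the logarithm of the weighted number of seatings is convex along a suitable path. The variance estimate behind this is in the spirit of Ginibre's compressibility bound \cite{G67}. See \cite{ZX26} for a variance bound for the hard-core gas.

Assume $q\ge\max_v d_v+2$, and put
\[
s_v=q-1-d_v\ge1,\qquad \alpha_v=\frac{d_v+1}{s_v}.
\]
Mark one restaurant, and let $X_v$ indicate that $v$ is seated there. For positive numbers $x_v$, give each seating the weight $\prod_vx_v^{X_v}$. Expectations in the following derivation use these weights, and $p_v=\mean{X_v}$.

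Let $A_v\ge s_v$ be the number of unmarked restaurants not booked by contacts of $v$. Define
\[
b_v=\frac{x_v}{A_v}\,\ind{\text{no agent of $\Gamma_v$ is at the marked restaurant}},\qquad D_v=X_v-b_v .
\]
When $b_v>0$, moving $v$ to the marked restaurant turns $c$ into a seating $c^v$. Every seating with $X_v=1$ arises in this way from exactly $A_v$ seatings, each having $1/x_v$ times its weight. Hence $\mean{X_vf(c)}=\mean{b_vf(c^v)}$ for every function $f$. Equivalently,
\begin{equation}
\mean{D_vf}=\mean{b_v\,[f(c^v)-f(c)]}.
\label{eqn:Parts}
\end{equation}
Moving $v$ makes $b_u$ zero if $u\in\Gamma_v$, and leaves $b_u$ unchanged otherwise. Taking $f=1$, $f=X_u$ and $f=D_u$ in \cref{eqn:Parts} therefore gives
\begin{equation}
\mean{D_v}=0,\qquad\mean{D_vX_u}=p_v\ind{u=v},\qquad
\mean{D_vD_u}=p_v\ind{u=v}+\mean{b_ub_v}\ind{u\in\Gamma_v}.
\label{eqn:Moments}
\end{equation}

Let $f_v$ be positive numbers, and put $a_v=f_v/(1+\alpha_vx_v)$ and $Y=\sum_va_vD_v$. On each edge we use
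\begin{equation}
2a_ub_u\,a_vb_v\le a_u^2b_u^2+a_v^2b_v^2 .
\label{eqn:AMGM}
\end{equation}
Since $\mean{b_v}=p_v$ and $b_v\le x_v/s_v$, \cref{eqn:Moments} yields
\[
\Var Y\le\sum_va_v^2\left[p_v+(d_v+1)\mean{b_v^2}\right]\le\sum_va_v^2p_v(1+\alpha_vx_v)=\sum_va_vf_vp_v .
\]
Also $\Cov(\sum_vf_vX_v,Y)=\sum_va_vf_vp_v$. The variance of $\sum_vf_vX_v-Y$ is non-negative, so
\begin{equation}
\Var\Bigl(\sum_vf_vX_v\Bigr)\ge\sum_v\frac{f_v^2\,p_v}{1+\alpha_vx_v}.
\label{eqn:Variance}
\end{equation}

This inequality is strict unless $G$ consists of disjoint clubs. Any other network has an agent $v$ with two non-adjacent contacts $u$ and $z$. Because $q-1$ exceeds the maximum degree, there is a seating in which $z$ is alone at the marked restaurant. For this seating $b_v=0<b_u$, so \cref{eqn:AMGM} is strict.

Now choose the path
\[
x_v(t)=\frac{(1+\alpha_v)^t-1}{\alpha_v},\qquad0\le t\le1,
\]
and let $F(t)$ be the logarithm of the total weight. Then $F$ is continuous on $[0,1]$, with $F(0)=\log P(G,q-1)$ and $F(1)=\log P(G,q)$. For $t>0$, the functions $\theta_v=\log x_v$ satisfy
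\[
\theta_v'=\frac{(1+\alpha_v)^t\log(1+\alpha_v)}{(1+\alpha_v)^t-1}>0,\qquad
\theta_v''=-\frac{(\theta_v')^2}{1+\alpha_vx_v}.
\]
Applying \cref{eqn:Variance} with $f_v=\theta_v'$, we obtain
\[
F''(t)=\Var\Bigl(\sum_v\theta_v'X_v\Bigr)+\sum_v\theta_v''p_v\ge0 .
\]
At $t=1$ all restaurants are alike, so $p_v=1/q$. Since $1+\alpha_v=q/s_v$, convexity gives
\[
-\log w_q(G)=F(1)-F(0)\le F'(1)=\frac1q\sum_v\theta_v'(1)=\sum_v\frac1{d_v+1}\log\frac q{s_v}.
\]
The inequality is strict unless $G$ consists of disjoint clubs, and in that case \cref{eqn:Clubs} gives equality.

For $q=N$, our assumption excludes only networks in which some $d_v=N-1$. The product below is then zero, and $w_N(G)=0$ exactly when $G$ is complete. This establishes the following.

\begin{theorem}\label{thm:Degree}
If $q=N$, or if $q\ge\max_vd_v+2$, then
\[
w_q(G)\ge\prod_{v\in V}\left(1-\frac{d_v+1}q\right)^{1/(d_v+1)},
\]
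with equality if and only if $G$ consists of disjoint clubs.
\end{theorem}

The function $(1-x)^{1/x}$ is strictly decreasing on $(0,1]$. So if every agent has at most $\beta N-1$ contacts, where $\beta\le1$, then
\[
\mean{S}\le1-(1-\beta)^{1/\beta},
\]
with equality exactly when the population is divided into clubs of size $\beta N$.

\Cref{thm:Total,thm:Degree} say that $P(G,q)$, divided by the polynomial in \cref{eqn:SingleClub} or by $\prod_vP(K_{d_v+1},q)^{1/(d_v+1)}$, is non-increasing in the integer $q$ once the divisor is positive. Here $K_n$ is the complete graph on $n$ vertices. Both quotients tend to $1$, so both are at least $1$. This recovers the bounds of Linial and Csikv\'ari.

\section{Large Populations and the Worst Networks}\label{sec:Large}

We now describe the clientele of one restaurant by a lattice gas. The use of a hard-core distribution with prescribed marginals as a model of a colour class goes back to Kahn \cite{K96}. We first prove two facts about the gas, and then show that it gives the correct limit for every network.

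\subsection{The Hard-Core Gas}

Given fugacities $\lambda_v\ge0$, the hard-core gas on $G$ is the random independent set $I$ with
\[
\Pr(I=J)=\frac1Z\prod_{v\in J}\lambda_v ,
\]
where $Z$ is the normalizing constant. Thus $\Pr(I=\emptyset)=1/Z$. For the gas we write $X_v=\ind{v\in I}$, $p_v=\mean{X_v}$ and $\theta_v=\log\lambda_v$. Note that $p_v\le\lambda_v$.

Let $\mathcal M$ be the interior of the convex hull of the indicator vectors of the independent sets. We use a standard fact about exponential families \cite[Sec.~3]{WJ08}: the map $\theta\mapsto p=\nabla_\theta\log Z$ is a diffeomorphism from $\mathbb R^V$ onto $\mathcal M$, and its Jacobian is the covariance matrix of the $X_v$. Along any smooth path in $\mathcal M$, the random variable $T=\sum_v\theta_v'X_v$ therefore satisfies
\begin{equation}
\mean{T}=\frac{Z'}Z,\qquad\Cov(T,X_v)=p_v',\qquad\Var T=\sum_v\theta_v'p_v' .
\label{eqn:Path}
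\end{equation}
Subsets of independent sets are independent, so a positive vector that is coordinatewise at most a point of $\mathcal M$ also lies in $\mathcal M$. Every positive vector with sum less than $1$ lies in $\mathcal M$ as well. For $0<\rho<1$ there is thus a unique gas with all $p_v=\rho/N$. Denote its partition function by $Z(\rho)$, and set
\[
Z_G=Z\!\left(\frac N{N+1}\right).
\]

Our first fact is that $1/Z$ depends continuously on the marginals, uniformly in $G$. Take $p,\tilde p\in\mathcal M$ and define a path by $\sqrt{p_v(t)}=(1-t)\sqrt{p_v}+t\sqrt{\tilde p_v}$. It stays in $\mathcal M$, because $p(t)\le(1-t)p+t\tilde p$. Along it,
\[
\sum_v\frac{p_v'(t)^2}{p_v(t)}=4L^2,\qquad\text{where }L^2=\sum_v\bigl(\sqrt{p_v}-\sqrt{\tilde p_v}\bigr)^2\le\|p-\tilde p\|_1 .
\]
Write $w=1/Z$ along the path. Since $T=0$ when $I=\emptyset$, the Cauchy--Schwarz inequality gives $\mean{T}^2\le(1-w)\mean{T^2}$, that is, $\Var T\ge w\mean{T^2}$. Keeping only the sets $I$ of size one gives
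\[
\mean{T^2}\ge w\sum_v\lambda_v(\theta_v')^2\ge w\sum_vp_v(t)(\theta_v')^2 .
\]
By \cref{eqn:Path} and Cauchy--Schwarz,
\[
w\mean{T^2}\le\sum_v\theta_v'p_v'\le2L\sqrt{\mean{T^2}/w}.
\]
Hence $|w'|=w|\mean{T}|\le2Lw^{-1/2}$, or $|(w^{3/2})'|\le3L$. Integrating over $t$, and allowing zero fugacities by continuity, we obtain the following.

\begin{lemma}\label{lem:Continuity}
Two hard-core gases on the same graph, with marginals $p,\tilde p$ and partition functions $Z,\tilde Z$, satisfy
\[
\bigl|Z^{-3/2}-\tilde Z^{-3/2}\bigr|\le3\,\|p-\tilde p\|_1^{1/2}.
\]
\end{lemma}

\subsection{A Lower Bound for the Gas}

For $0\le\delta<1$, let $\xi$ be the unique solution in $(0,1]$ of $(1-\xi)e^\xi=\delta$, and define
\begin{equation}
U_-(\delta)=\frac{1-e^{-\xi}}\xi=1-\frac{1-\delta}{\xi e^\xi},\qquad U_-(1)=1 .
\label{eqn:Lower}
\end{equation}
This function is continuous and strictly increasing, and $U_-(0)=1-1/e$.

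Consider first a gas with positive fugacities on any graph, with mean size $\rho=\mean{|I|}\le1$. Let $Z_v$ and $\rho_v$ be the partition function and mean size of the gas on $G-\Gamma_v$ with the same fugacities. That gas is the law of $I$ given $I\cap\Gamma_v=\emptyset$. On the complementary event $|I|\ge1\ge\rho$, so
\[
\rho_v\le\rho .
\]
That gas is also the law of $I\setminus\{v\}$ given $v\in I$, so
\begin{equation}
\Var|I|=\rho-\rho^2+\sum_vp_v\rho_v\le\rho .
\label{eqn:SubPoisson}
\end{equation}
Multiply all fugacities by $t\in(0,1]$, and call the resulting mean size $\sigma(t)$. Then $t\sigma'(t)$ is the variance of the size, so $\sigma$ is non-decreasing and $\sigma(t)\le1$. Thus \cref{eqn:SubPoisson} applies for every $t$ and gives $t\sigma'\le\sigma$. It follows that $\sigma(t)/t\ge\sigma(1)=\rho$, and
\begin{equation}
\log Z=\int_0^1\frac{\sigma(t)}t\,dt\ge\rho .
\label{eqn:Ideal}
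\end{equation}

This is the analogue of Dong's inequality for the gas. We strengthen it by applying it to each $G-\Gamma_v$. Take the gas on $G$ with all marginals equal to $\rho/N$, where $0<\rho<1$. Put $\epsilon=1-\delta$, which is positive, and define $y=y(\rho)>0$ by
\begin{equation}
ye^y=\epsilon\rho Z(\rho).
\label{eqn:y}
\end{equation}
Since $\rho_v\le1$, \cref{eqn:Ideal} gives $Z_v\ge e^{\rho_v}$. With $J$ ranging over independent sets,
\[
\rho_ve^{\rho_v}\le\rho_vZ_v=\sum_{J\cap\Gamma_v=\emptyset}|J|\prod_{u\in J}\lambda_u\le Z\sum_{u\notin\Gamma_v}p_u=\rho Z\,\frac{N-1-d_v}N .
\]
The average of the right side over $v$ is at most $\epsilon\rho Z$. The function $xe^x$ is convex and increasing for $x\ge0$, so the average of the $\rho_v$ is at most $y$. The identity in \cref{eqn:SubPoisson} now gives
\[
\Var|I|\le\rho(1-\rho+y).
\]

Use $\rho$ as the parameter in \cref{eqn:Path}, so that $p_v'=1/N$. Then $\Cov(T,|I|)=1$ and $\Var T=\mean{T}/\rho=Z'/(\rho Z)$. By Cauchy--Schwarz,
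\[
1\le\Var T\cdot\Var|I|\le\frac{Z'}Z\,(1-\rho+y).
\]
Differentiating \cref{eqn:y} gives $(1+y)e^yy'=\epsilon(Z+\rho Z')$. Therefore
\[
\frac d{d\rho}\Bigl[\epsilon(Z-1)-(e^y-1)\Bigr]=\frac{\epsilon\,[(1-\rho+y)Z'-Z]}{1+y}\ge0 .
\]
The bracket on the left tends to zero as $\rho\to0$, because $1\le Z\le1/(1-\rho)$. Hence $\epsilon(Z-1)\ge e^y-1$. Dividing by $\epsilon Z=ye^y/\rho$, we get
\[
1-\frac1Z\ge\rho\,\frac{1-e^{-y}}y .
\]
If $y\le\xi$, the right side is at least $\rho U_-(\delta)$. If $y>\xi$, then \cref{eqn:y,eqn:Lower} give $1/Z\le\epsilon/(\xi e^\xi)=1-U_-(\delta)$. Taking $\rho=N/(N+1)$ in either case yields our second fact.

\begin{lemma}\label{lem:Gas}
Every network satisfies $1-1/Z_G\ge\frac N{N+1}\,U_-(\delta)$.
\end{lemma}

\subsection{From the Gas to the Restaurants}

We show that $w_N(G)-1/Z_G\to0$ along every sequence of networks with $N\to\infty$. By passing to subsequences, we may assume that $\delta$ converges. If its limit is $1$, both terms tend to zero by \cref{eqn:Crude} and \cref{lem:Gas}. Assume from now on that the limit is less than $1$.

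\paragraph{Making two restaurants nearly independent.}
We use the pinning method of \cite{Mo08,RT12}. In a uniform seating with $q=N$, the sets $I_1,\dots,I_N$ are exchangeable. Let $h_k$ be the conditional entropy of $I_{k+1}$ given $I_1,\dots,I_k$. Each agent belongs to $I_1$ with probability $1/N$, so subadditivity gives $h_0\le1+\log N$. By exchangeability, $h_k-h_{k+1}$ is the mutual information of $I_{k+1}$ and $I_{k+2}$ given $I_1,\dots,I_k$. These differences telescope, so for some $k<\lfloor\sqrt N\rfloor$ this information is at most $(1+\log N)/\lfloor\sqrt N\rfloor$.

Fix this $k$ and condition on $I_1,\dots,I_k$. Let $\mu$ be the conditional law of $I_{k+1}$, let $\mu_2$ be that of $(I_{k+1},I_{k+2})$, and put $\eta=\|\mu_2-\mu\otimes\mu\|_1$. These objects are random, and expectations below are over the conditioning. Pinsker's inequality gives $\mean{\eta}\to0$. Also $\mean{\mu(\emptyset)}=w_N(G)$.

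The remaining agents form a set $V'$ and are seated uniformly in $N-k$ restaurants. So the marginals $\pi_v=\sum_{J\ni v}\mu(J)$ equal $1/(N-k)$ on $V'$ and zero elsewhere. Since $\mean{|V\setminus V'|}=k=o(N)$,
\begin{equation}
\sum_v\left|\pi_v-\frac1{N+1}\right|\to0\quad\text{in probability}.
\label{eqn:Marginals}
\end{equation}
Moreover $\mu(\emptyset)=w_{N-k}(G[V'])$. For large $N$ we have $m<\binom{N-k}2$. Then \cref{eqn:Goal} with $q=N-k$, and the monotonicity of $R$, give $\mu(\emptyset)\ge1/R(N,m)$. This lower bound is $1-U_+(\delta)+o(1)$. So there is a constant $w_0>0$ such that $\mu(\emptyset)\ge w_0$ for all large $N$ and every outcome of the conditioning.

\paragraph{Identifying the gas.}
Define
\[
\lambda_v=\frac{\mu(\{v\})}{\mu(\emptyset)},\qquad\nu(J)=\mu(\emptyset)\prod_{v\in J}\lambda_v
\]
for independent sets $J$ of $G$. Then $\sum_v\lambda_v\le1/w_0$. In each non-empty independent set $J$ choose one element $v=v(J)$. Moving $v$ from restaurant $k+1$ to restaurant $k+2$ is a bijection between the seatings counted on the two sides of
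\[
\mu_2(J,\emptyset)=\mu_2(J\setminus\{v\},\{v\}).
\]
As $J$ varies, all the ordered pairs appearing here are distinct. Therefore
\[
\sum_{J\ne\emptyset}\bigl|\mu(J)\mu(\emptyset)-\mu(J\setminus\{v\})\mu(\{v\})\bigr|\le\eta .
\]
Let $e_j=\sum_{|J|=j}|\mu(J)-\nu(J)|$, so that $e_0=0$. We have
\[
|\mu(J)-\nu(J)|\le\bigl|\mu(J)-\lambda_v\mu(J\setminus\{v\})\bigr|+\lambda_v\bigl|\mu(J\setminus\{v\})-\nu(J\setminus\{v\})\bigr|,
\]
and summing gives $e_j\le(\eta+e_{j-1})/w_0$. Thus $\mean{e_j}\to0$ for each fixed $j$.

Large sets contribute little, uniformly in $N$. By \cref{eqn:Second} and the bound on $\sum_v\lambda_v$,
\[
\Bigl\langle\sum_{|J|>j}|J|\,\mu(J)\Bigr\rangle\le\frac2j,\qquad\sum_{|J|>j}|J|\,\nu(J)\le\sum_{i>j}\frac{i\,w_0^{-i}}{i!}.
\]
Letting $N\to\infty$ and then $j\to\infty$, we find
\begin{equation}
\Bigl\langle\sum_J|J|\,\bigl|\mu(J)-\nu(J)\bigr|\Bigr\rangle\to0 .
\label{eqn:Close}
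\end{equation}

Let $Z$ be the partition function for the fugacities $\lambda_v$. The total mass of $\nu$ is $\mu(\emptyset)Z$. By \cref{eqn:Close} and $e_0=0$, this mass tends to $1$ in probability. After normalization, $\nu$ is the hard-core gas with these fugacities. By \cref{eqn:Marginals,eqn:Close}, the $\ell^1$ distance from its marginals to the constant vector $1/(N+1)$ tends to zero in probability. \Cref{lem:Continuity} now gives $1/Z-1/Z_G\to0$, and so $\mu(\emptyset)-1/Z_G\to0$, in probability. These quantities are bounded, so we may take expectations. This proves the following.

\begin{theorem}\label{thm:Limit}
As $N\to\infty$, uniformly over all networks on $N$ agents,
\[
\mean{S}=1-\frac1{Z_G}+o(1),
\]
where $Z_G$ is the partition function of the hard-core gas on $G$ with all marginals equal to $1/(N+1)$.
\end{theorem}

For disjoint clubs, $1/Z_G=\prod_i[1-g_i/(N+1)]$. This returns the limiting mean meal sizes of \cite{HBG23,HG25}.

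\subsection{Tur\'an Networks}

\Cref{thm:Limit} and \cref{lem:Gas} give $\mean{S}\ge U_-(\delta)-o(1)$. To see that this can be attained, fix $\ell\ge1$ and let $N$ be a multiple of $\ell$. The \emph{Tur\'an network} divides the agents into $\ell$ equal groups and places an agreement on every pair from \emph{different} groups. Its density is $\delta=1-1/\ell$.

By symmetry and uniqueness, the fugacities that define $Z_G$ have a common value $\lambda$. With $x=N\lambda/\ell$,
\[
Z_G=1+\ell\bigl[(1+\lambda)^{N/\ell}-1\bigr],\qquad\frac N{N+1}\,Z_G=\ell x(1+\lambda)^{N/\ell-1}.
\]
By \cref{thm:Total,thm:Limit}, $Z_G$ is bounded. Hence so is $x\le Z_G/\ell$. Every limit point of $x$ satisfies $1+\ell(e^x-1)=\ell xe^x$, that is, $(1-x)e^x=\delta$. Thus $x\to\xi$ and $1/Z_G\to1/(\ell\xi e^\xi)=1-U_-(\delta)$. Together with \cref{thm:Total}, this gives our last result.

\begin{theorem}\label{thm:Worst}
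As $N\to\infty$, uniformly over all networks on $N$ agents,
\[
U_-(\delta)-o(1)\le\mean{S}\le U_+(\delta)+o(1).
\]
Single-club networks attain the upper bound at every density. For each fixed $\ell\ge1$, Tur\'an networks attain the lower bound at $\delta=1-1/\ell$. In particular, $\mean{S}\to1-1/e$ if and only if $\delta\to0$, and $\mean{S}\to1$ if and only if $\delta\to1$.
\end{theorem}

At $\delta=1/2$, for instance, the worst limiting value is about $0.698$ and the best is about $0.781$. Two equal clubs have the same limiting density and give $0.75$.

\section{Conclusions and Future Directions}\label{sec:Conclusions}

We extended the dining club model to arbitrary networks of agreements, keeping equal rankings and uniform choice. The original dining club is the best use of a fixed number of agreements, and disjoint clubs are the only networks that attain our bound for individual budgets. A lattice gas gives the large-population meal size of every network. It shows that a positive density of agreements is both necessary and sufficient to improve on $1-1/e$ in the limit. Agreements are also self-enforcing, and each one benefits its two parties, even though it may lower the total number of meals.

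Several questions remain. Our lower bound is asymptotic, and we have proved it sharp only at the densities $1-1/\ell$. We do not know the worst networks at other densities, or whether Tur\'an networks are exactly the worst for finite $N$. Choice probabilities that depend on a ranking of the restaurants would break the symmetry used in \cref{sec:Cheating,sec:Degree,sec:Large}. Finally, the only cheating considered here is the breaking of an agreement. The food tax and freeloading of \cite{HBG23} have yet to be studied for overlapping clubs.

\end{document}
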